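# Shortest Price Paths in Iterative Auctions with Unimodular Demand Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** For strong substitutes, the greedy auction of Murota, Shioura and Yang reaches a Walrasian equilibrium along a shortest price path. We ask how far this property extends among the unimodular demand types. Call an integer price step *local* if its effect on the Lyapunov function can be read off the current demand sets. We prove that greedy descent over some fixed set of local steps is always shortest if and only if the type consists of strong substitutes vectors after a change of basis. An auction that instead rounds a fractional descent step is shortest, for its own set of local steps, on further types. These include the circulation types of projective-planar graphs and all unimodular types with at most five goods. For continuous steepest descent, every unimodular type with at most five goods has a rational polyhedral norm in which the descent is geodesic, and we give a type with six goods that has none. Finally, every unimodular type with $n$ goods has an auction that uses at most $n$ times the minimum number of local steps.

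## 1 Introduction

Murota, Shioura and Yang [10, 11] showed that, for strong substitutes, a greedy price adjustment wastes no round. It reaches an equilibrium as quickly as an auctioneer who knows all valuations and is limited to the same price steps. Equilibria exist for every unimodular demand type, and some of these types describe complements. We study which of them share the shortest-path property when the price steps, or the norm, may be chosen to suit the type.

**Market Model and Demand Types.** We use the model of Baldwin and Klemperer [2]. A *unimodular type* is a finite set $\mathcal D=-\mathcal D$ of nonzero vectors of $\mathbb Z^n$ that spans $\mathbb R^n$ and in which any $n$ independent vectors have determinant $\pm1$. Bidder $j$ has a valuation $f_j:X_j\to\mathbb Z$ on a finite set $X_j\subseteq\mathbb Z^n_+$, and the supply is $u\in\sum_jX_j$. For $p\in\mathbb R^n$, put

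$$V_j(p)=\max_{x\in X_j}\{f_j(x)-p^\top x\},\qquad L(p)=\sum_jV_j(p)+u^\top p,$$

and let the demand set $D_j(p)$ consist of the maximizers defining $V_j(p)$. The market has *type* $\mathcal D$ if every $D_j(p)$ contains all integer points of its convex hull and all edges of that hull are parallel to vectors of $\mathcal D$. The equilibrium price vectors, or simply *equilibria*, are then the minimizers of the Lyapunov function $L$ [2, 4, 6].

The *strong substitutes* type consists of the vectors $\pm e_i$ and $e_i-e_j$. A second family comes from connected graphs $G$. Identify price vectors with circulations in $G$, through their values on the edges outside a spanning tree. The nonzero edge functionals $\pm x_e$ form the *circulation type* of $G$. It is unimodular, and its matroid is $M^*(G)$.

**Iterative Auctions and Shortest Paths.** A vector $s\in\mathbb Z^n$ is a *local step* if $|a^\top s|\le1$ for all $a\in\mathcal D$. These are exactly the integer steps for which the demand sets at $p\in\mathbb Z^n$ always determine $L(p+s)-L(p)$; see Section 2. For a set $S$ of local steps, let $\mu_S(p)$ be the least number of steps from $S$ that lead from $p$ to an equilibrium.

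**Algorithm Greedy($S$)**
Step 0: Start from any $p=p^\circ\in\mathbb Z^n$.
Step 1: Choose $s\in S$ with the least value of $L(p+s)$.
Step 2: Stop if $L(p+s)\ge L(p)$. Otherwise replace $p$ by $p+s$ and return to Step 1.

We call Greedy($S$) *shortest for* $\mathcal D$ if, for every market of type $\mathcal D$ and every $p^\circ$, some way of breaking ties reaches an equilibrium in $\mu_S(p^\circ)<\infty$ updates. For strong substitutes and $S=\{\pm\chi_X\mid X\subseteq\{1,\dots,n\}\}$, every way of breaking ties does so [10, Theorem 3.4]. That result concerns general L$^\natural$-convex functions; see also [8, 9].

There is a continuous counterpart. In this paper a *norm* is one whose unit ball $B$ is a rational polytope, and $\mu_B(p)$ is the distance from $p$ to the set of equilibria. The norm is *geodesic for* $\mathcal D$ if, in every market of type $\mathcal D$ and at every non-equilibrium $p$, each minimizer $v$ of the directional derivative $L'(p;\cdot)$ over $B$ satisfies

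$$\mu_B(p+\varepsilon v)=\mu_B(p)-\varepsilon\quad\text{for all small }\varepsilon>0.$$

Exact distance bounds are known for several other classes of functions. Hirai [7] proved one for L-convex functions on oriented modular graphs, which include the UJ-convex functions of Fujishige [5]. Shioura [14] proved one for M-convex functions. In auction theory, Sun and Yang [16] extended the auction of Ausubel [1] to a basis change of substitutes. Fujishige and Yang [6] gave a finitely convergent auction for every unimodular type. We know of no earlier converse to the shortest-path theorem within the unimodular types, and of no round bound in terms of distance that covers all of them.

**Our Contribution.** The first result is such a converse.

**Theorem 1.1.** *Let $\mathcal D$ be a unimodular type. Greedy($S$) is shortest for $\mathcal D$ for some set $S$ of local steps if and only if a matrix in $GL_n(\mathbb Z)$ maps $\mathcal D$ into the strong substitutes type.*

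The obstacle can be the greedy rule rather than the market. A *double cover* of $\mathcal D$ is a family $g_1,\dots,g_k\in\mathbb Z^n$ spanning $\mathbb R^n$ with two properties:

- $\sum_i|a^\top g_i|=2$ for every $a\in\mathcal D$;
- the graph joining $i$ to $j$ whenever $(a^\top g_i)(a^\top g_j)\neq0$ for some $a\in\mathcal D$ is connected.

**Theorem 1.2.** *Suppose that a unimodular type has a double cover, and let $S=\{\frac12\sum_i\sigma_ig_i\mid\sigma\in\{\pm1\}^k\}$. Then $S$ consists of local steps, and the algorithm Round of Section 3 reaches an equilibrium from any $p^\circ\in\mathbb Z^n$ in exactly $\mu_S(p^\circ)<\infty$ updates. Double covers exist for the circulation types of projective-planar graphs and for the type with matroid $R_{10}$. Every unimodular type with $n\le5$ is contained in one that has a double cover.*

Baldwin and Klemperer's four-good type of complements falls on the negative side of Theorem 1.1 and on the positive side of Theorem 1.2 (Example 2 in Section A.1).

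Call $\mathcal D$ *signed-graphic* if, in suitable rational coordinates, each $a\in\mathcal D$ is a multiple of some $e_i$ or $e_i\pm e_j$.

**Theorem 1.3.** *(i) A unimodular type has a geodesic norm whose unit ball is a zonotope if and only if it is signed-graphic. This is the case whenever $n\le5$.*

*(ii) There is a unimodular type with $n=6$ that has no geodesic norm, zonotopal or not.*

Once exactness is given up, a bound holds for all types. Fix a basis $a_1,\dots,a_n\in\mathcal D$. Let $\nu$ be the least value of $\max_i|a_i^\top(p^*-p^\circ)|$ over integer equilibria $p^*$. Any path of local steps from $p^\circ$ to an equilibrium has at least $\nu$ steps.

**Theorem 1.4.** *For every unimodular type, the algorithm Widen of Section 3 reaches an equilibrium from $p^\circ\in\mathbb Z^n$ in at most $n\nu$ local steps, each of which decreases $L$.*

Both new algorithms learn about the bidders only through the demand sets at the current prices. We count price updates, and do not consider running time or incentives. Two questions remain open: whether every unimodular type with a geodesic norm is signed-graphic, and whether some rule other than steepest descent is shortest for the six-good type.

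**Our Technique.** The positive results on shortest paths use an exchange argument in the style of [7, 8, 10]. In particular, the sufficiency in Theorem 1.3(i) is a variant of those known arguments. What is added in Theorem 1.2 is a parity argument that keeps prices integral at no cost in rounds. The link between signed graphs and the projective plane is known in matroid theory: by Slilaty [15], a connected cographic matroid is signed-graphic exactly when its graph is projective-planar.

For the negative results we derive a condition on the faces of the unit ball that is inherited by matroid minors. Tutte's theorem then reduces Theorem 1.1 to $K_5$ and $K_{3,3}$. Theorem 1.3(ii) rests on a rigidity property of norms on the circulations of $K_{3,3}$.

## 2 Properties of Lyapunov Functions

A *flat* is a subspace $\mathcal D_0^\perp$ with $\mathcal D_0\subseteq\mathcal D$. An *elementary vector* is a primitive integer vector spanning a one-dimensional flat. By unimodularity, it satisfies $a^\top c\in\{0,\pm1\}$ for all $a\in\mathcal D$. In a circulation type, the flats are the spaces of circulations on subgraphs, and the elementary vectors are the oriented cycles. We write $t_+=\max(t,0)$.

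**Proposition 2.1.** *(i) $L$ is affine on each cell of the arrangement $\{a^\top p=b\}$, where $a\in\mathcal D$ and $b\in\mathbb Z$. It has an integer minimizer.*

*(ii) If $p\in\mathbb Z^n$, $s\in\mathbb R^n$ and $|a^\top s|\le1$ for all $a\in\mathcal D$, then*
$$L(p+s)-L(p)=L'(p;s)=u^\top s-\sum_j\min\{x^\top s\mid x\in D_j(p)\}.$$

*(iii) For $d\in\mathbb Z^n$, every nonnegative integer combination of the functions $(a^\top(p-d))_+$, $a\in\mathcal D$, is the Lyapunov function of a market of type $\mathcal D$.*

*Proof.* Where two linear pieces of $V_j$ meet along a facet, the demand set lies on a line and contains bundles $x$ and $x+a$ with $a\in\mathcal D$. Thus $a^\top p=f_j(x+a)-f_j(x)\in\mathbb Z$ there. The function $L$ is bounded below, and the vertices of the arrangement are integral. This gives (i).

In (ii), the segment from $p$ to $p+s$ lies in one closed cell.

For (iii), a bidder with two bundles $x$ and $x-a$, of values $0$ and $-a^\top d$, has $V(p)=-p^\top x+(a^\top(p-d))_+$. Take $x$ large, use one such bidder per term, and let $u$ be the sum of the vectors $x$. ∎

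If $a^\top s\ge2$, moving the kink of such a bidder from level $a^\top p+1$ to $a^\top p+2$ changes $L(p+s)-L(p)$ but no demand set at $p$. This explains the definition of a local step.

**Lemma 2.2.** *Let $\ell$ be convex and affine on the cells of a locally finite hyperplane arrangement, and let $q,y,e$ be vectors. Suppose that $\phi(y)>\phi(q)$ whenever a hyperplane $\{\phi=b\}$ of the arrangement meets $[q,y]$, where $\phi$ is linear and $\phi(e)>0$. Then, for all small $\eta>0$,*
$$\ell(q+\eta e)+\ell(y-\eta e)\le\ell(q)+\ell(y).$$

*Proof.* Put $f=y-q-\eta e$ and $\psi(\alpha,\beta)=\ell(q+\alpha e+\beta f)$ on $[0,\eta]\times[0,1]$. For small $\eta$, every hyperplane meeting this parallelogram meets $[q,y]$ and satisfies $\phi(e)\phi(f)\ge0$.

Across a crease, the gradient of the convex function $\psi$ jumps by a nonnegative multiple of the normal $\pm(\phi(e),\phi(f))$ that points in the direction of crossing. Hence $\partial\psi/\partial\alpha$ is nondecreasing in $\beta$ for almost every $\alpha$. Integration gives $\psi(\eta,0)-\psi(0,0)\le\psi(\eta,1)-\psi(0,1)$. ∎

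## 3 Analysis of Auctions with Short Price Paths

Fix a double cover. Every $s\in S$ has $a^\top s\in\{0,\pm1\}$ for all $a\in\mathcal D$, so it is integral and local. At the current integer price vector $p$, define

$$\ell(x)=L\Big(p+\tfrac12\sum_ix_ig_i\Big)\qquad(x\in\mathbb R^k).$$

By Proposition 2.1(ii), the demand sets at $p$ determine $\ell-\ell(0)$ on $[-1,1]^k$.

**Algorithm Round**
Step 0: Set $p:=p^\circ$.
Step 1: Stop if $0$ minimizes $\ell$ on $[-1,1]^k$. Otherwise take a minimizer $q$, choosing $q\in\{\pm1\}^k$ if possible.
Step 2: Take any $\sigma\in\{\pm1\}^k$ with $\sigma_i=q_i$ whenever $|q_i|=1$.
Step 3: Add $\frac12\sum_i\sigma_ig_i$ to $p$ and return to Step 1.

The stopping test holds exactly at equilibria. An update is not required to decrease $L$.

*Proof of Theorem 1.2.* The statements on the existence of double covers are proved in Section A.1.

We first check that $\mu_S$ is finite. Write $d\in\mathbb Z^n$ as $\frac12\sum x_ig_i$ with real $x_i$. Along a spanning tree of the connected graph of the cover, the conditions $a^\top d\in\mathbb Z$ give $x_i\in\sigma_ix_1+2\mathbb Z$ for some signs $\sigma_i$. Thus $d=x_1s+\sum n_ig_i$ with $s\in S$ and $n_i\in\mathbb Z$. If $s\ne0$, then $a^\top s=1$ for some $a$, and so $x_1\in\mathbb Z$. Each $g_i$ is a sum of two steps and $S=-S$. Hence $d$ is a sum of steps.

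Now let $r=\mu_S(p)\ge1$. It suffices to show that an update lowers $r$ by one. The sums of $r$ sign vectors are the integer vectors $x$ with $|x_i|\le r$ and $x_i\equiv r\pmod 2$ for all $i$. One of them, $x^*$, is a global minimizer of $\ell$. If $r=1$, Step 1 therefore chooses a sign vector that is a global minimizer, and we are done.

Let $r\ge2$. After changing signs of the $g_i$, assume $x^*\ge0$. Put

$$A=\{i\mid x^*_i=r,\ q_i<1\},\qquad e=\chi_A,\qquad y=x^*-\tau e\quad(0\le\tau<2).$$

The kinks of $\ell$ lie on the hyperplanes $x_i\in\mathbb Z$ and $x_i\pm x_j\in2\mathbb Z$. The following table lists their normals with $\phi(e)>0$, where $i\in A$.

| $\phi$ | levels | $\phi(y)$ | $\phi(q)$ |
|---|---|---|---|
| $x_i$ | $\mathbb Z$ | $>0$ | $<1$ |
| $x_i+x_j$ | $2\mathbb Z$ | $>0$ | $<2$ |
| $x_i-x_j$ with $x_j^*\le r-2$ | $2\mathbb Z$ | $>0$ | $<2$ |
| $x_i-x_j$ with $x_j^*=r$, $q_j=1$ | $2\mathbb Z$ | $>-2$ | $<0$ |

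In no row is there a level $b$ with $\phi(y)\le b\le\phi(q)$, so Lemma 2.2 applies. Since $q+\eta e$ lies in the cube, we get $\ell(y-\eta e)\le\ell(y)$ for small $\eta$. Hence $\ell(x^*-\tau e)$ is nonincreasing for $\tau\in[0,2]$, and $x'=x^*-2e$ is a global minimizer.

Each coordinate of $x'$ either lies in $[0,r-2]$, or equals $r$ and has $\sigma_i=1$. Therefore $x'-\sigma$ is a sum of $r-1$ sign vectors. ∎

The same lemma handles the continuous setting.

**Proposition 3.1.** *If every $a\in\mathcal D$ is a multiple of some $e_i$ or $e_i\pm e_j$ in given rational coordinates, then the $\ell_\infty$-norm of these coordinates is geodesic.*

*Proof.* Let $r=\mu_B(p)$. For small $\varepsilon<r$, the point $q=p+\varepsilon v$ minimizes $L$ over $p+\varepsilon B$. Choose an equilibrium $y\in p+rB$ that minimizes $\delta=\|y-q\|_\infty$; note that $\delta>0$. Let $e_i$ now denote $\operatorname{sign}(y_i-q_i)$ where $|y_i-q_i|=\delta$, and $0$ elsewhere.

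For the resulting vector $e$, the inequality $a^\top e>0$ implies $a^\top(y-q)>0$. If $q+\eta e\in p+\varepsilon B$ for small $\eta$, Lemma 2.2 shows that $y-\eta e$ is an equilibrium, contrary to the choice of $y$. So $q_i-p_i=\varepsilon e_i\neq0$ for some $i$, and $\delta+\varepsilon=|y_i-p_i|\le r$. Thus $\mu_B(q)\le r-\varepsilon$, and the triangle inequality gives equality. ∎

For an arbitrary unimodular type, we enlarge a box one coordinate at a time, as in parametric linear programming. The box $\Omega$ is given by integer bounds on $a_1^\top p,\dots,a_n^\top p$.

**Algorithm Widen**
Step 0: Set $p:=p^\circ$, $\Omega:=\{p^\circ\}$ and $i:=1$.
Step 1: Stop if $p$ is an equilibrium. Otherwise relax both bounds on $a_i^\top p$ by one.
Step 2: Among the elementary vectors $c$ with $p+c\in\Omega$, find one minimizing $L(p+c)$. Move to $p+c$ if this decreases $L$.
Step 3: Advance $i$ cyclically and return to Step 1.

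*Proof of Theorem 1.4.* We show that $p$ minimizes $L$ over $\Omega$ after every iteration. Let $\Omega'$ be the box after Step 1, and let $y\in\Omega'$. The smallest closed cone of the central arrangement $\{a^\perp\}$ containing $y-p$ is generated by elementary vectors, and $L'(p;\cdot)$ is linear on it. Write $y-p=\sum\beta_hc_h$ with $\beta_h>0$ and elementary vectors $c_h$ in that cone.

The signs of $a_j^\top c_h$ conform to those of $a_j^\top(y-p)$, and the bounds are integers. So each $p+c_h$ lies in $\Omega'$. If it lies in $\Omega$, then $L'(p;c_h)\ge0$. If it does not, then $p$ is at the old bound in coordinate $i$, so $|a_i^\top c_h|=1$ and $|a_i^\top(y-p)|\le1$. The coefficients of these latter vectors thus sum to at most one. Consequently

$$L(y)\ge L(p)+\sum_h\beta_hL'(p;c_h)\ge L(p)+\min\{0,\min_hL'(p;c_h)\},$$

which is at least the value of $L$ after Step 2. After $n\nu$ iterations the box contains an equilibrium. ∎

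For $\mathcal D=\{\pm e_i\}$ and the unique equilibrium $p^\circ+\nu\mathbf 1$, any path of elementary vectors needs $n\nu$ steps.

## 4 Obstructions to Shortest Price Paths

Let $B$ be a rational polytope with $0$ in its interior, and let $\gamma(x)=\min\{t\ge0\mid x\in tB\}$. A *facet normal* is a linear functional $w$ such that $w(x)\le1$ defines a facet of $B$. We call $B$ *compatible* with $\mathcal D$ if the following holds.

> Whenever a flat meets the affine hull of a proper face $F$ of $B$ in exactly one point, that point belongs to $F$.

**Proposition 4.1.** *(i) The unit ball of a geodesic norm is compatible.*

*(ii) If Greedy($S$) is shortest, then $B=\operatorname{conv}S$ has $0$ in its interior and is compatible, and $\gamma(c)=1$ for every elementary vector $c$.*

The proof is in Section A.2. We use compatibility through four consequences.

**Lemma 4.2.** *Let $B$ be compatible.*

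*(i) If $w$ is a facet normal and $c$ is elementary with $\gamma(c)=\gamma(-c)$, then $|w(c)|\in\{0,\gamma(c)\}$.*

*(ii) If the normals $w,w'$ of two adjacent facets are independent on a two-dimensional flat, then the point of that flat with $w=w'=1$ lies in $B$.*

*(iii) Suppose $B=\sum_i[-g_i,g_i]$ with nonzero, pairwise nonparallel $g_i$. For each $a\in\mathcal D$, at most two of the numbers $a^\top g_i$ are nonzero. If two are, they have the same absolute value.*

*(iv) For a flat $W$, the section $B\cap W$ is compatible with the restriction of $\mathcal D$ to $W$, and with each spanning subset of that restriction.*

*Proof.* Statements (i) and (ii) are the definition applied to facets and ridges.

For (iii), we may assume $n\ge2$. Apply the definition to an edge of $B$ and the flat $a^\perp$. It shows that $a$ cannot take two different positive values at the ends of an edge. A vertex that does not maximize $a$ has a better neighbor, so $a$ takes only values $0,\pm m$ on vertices. For generic $b$, let $\tau$ run from $-\infty$ to $\infty$. The vertex $\sum_i\operatorname{sign}((b+\tau a)^\top g_i)g_i$ changes once for each $i$ with $a^\top g_i\ne0$, and that change raises $a$ by $2|a^\top g_i|$. This proves (iii).

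For (iv), a proper face $F_1$ of $B\cap W$ equals $F\cap W$, where $F$ is the smallest face of $B$ containing it. Moreover, $\operatorname{aff}F_1=\operatorname{aff}F\cap W$. Deleting vectors from the type only removes flats. ∎

The next lemma is proved in Section A.3.

**Lemma 4.3.** *Let $G$ be $K_5$ or $K_{3,3}$. No polytope that is compatible with the circulation type of $G$ and has $\gamma=1$ on all oriented cycles is contained in $\{x\mid|x_e|\le1\text{ for all }e\}$.*

*Proof of Theorem 1.1.* Sufficiency is [10, Theorem 3.4], because $L$ restricted to $\mathbb Z^n$ is L$^\natural$-convex for the strong substitutes type.

For necessity we use two standard facts [12].

- A regular matroid is graphic if and only if it has no minor $M^*(K_5)$ or $M^*(K_{3,3})$ (Tutte [17]).
- Two unimodular systems with the same matroid differ by an isomorphism of lattices and by changes of signs (Camion).

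Suppose that Greedy($S$) is shortest and that the matroid of $\mathcal D$ is not graphic. By these facts, some flat $W$, together with a subset of the restricted vectors, is the circulation type of $K_5$ or $K_{3,3}$. Its cycles are elementary vectors of $\mathcal D$. By Proposition 4.1(ii) and Lemma 4.2(iv), the polytope $\operatorname{conv}S\cap W$ is compatible and has $\gamma=1$ on all cycles. Since the steps are local, it satisfies $|x_e|\le1$. This contradicts Lemma 4.3.

The matroid is therefore graphic. By the second fact, a matrix in $GL_n(\mathbb Z)$ maps $\mathcal D$ to the signed columns of a reduced incidence matrix. These are strong substitutes vectors. ∎

*Proof of Theorem 1.3.* In (i), sufficiency is Proposition 3.1. For necessity, use Proposition 4.1(i) and Lemma 4.2(iii), and take a basis among the $g_i$ as coordinate vectors. The same choice shows that a type with a double cover is signed-graphic, which settles $n\le5$. Part (ii) is proved in Section A.5. ∎

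## A Appendix

### A.1 Examples of Demand Types with Double Covers

**Example 1** (Strong substitutes). The vectors $e_1,\dots,e_n,-\mathbf 1$ form a double cover. Its steps are the vectors $\pm\chi_X$ of [10].

**Example 2** (Complements). The four-good type of [2] consists, up to sign, of $e_i$, $e_i+e_4$ and $e_i+e_j+e_4$ for distinct $i,j\le3$. It is the circulation type of $K_{3,3}$, so no Greedy($S$) is shortest for it. It has the double cover

$$(0,1,1,-1),\quad(1,0,1,-1),\quad(1,1,0,-1),\quad(0,0,0,1).$$

**Example 3** (Projective-planar graphs). Let a connected bridgeless graph be cellularly embedded in the sphere or the projective plane, and let the $g_i$ be its face boundaries with arbitrary orientations. They span the circulations, because both surfaces have trivial first real homology.

Each edge is traversed twice by the boundaries. Two traversals by one face cannot cancel, since the edge would then vanish on all circulations. So $\sum_i|x_e(g_i)|=2$. The dual graph is connected, and hence the faces form a double cover. Bridges carry no flow and may be contracted beforehand.

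**Example 4** ($R_{10}$). The ten vectors $e_i+e_j$ of $\mathbb R^5$ represent $R_{10}$ and are unimodular in the lattice that they generate. The five coordinate functionals form a double cover.

Now let $n\le5$. By Seymour's decomposition theorem [13], a simple regular matroid of rank at most five is graphic, cographic or $R_{10}$; see also [3]. Examples 1 and 4 cover the first and last cases.

In the cographic case, take a connected bridgeless graph of cycle rank at most five. Since $K_5$ has cycle rank six, this graph is planar or is a subdivision of $K_{3,3}$ with at most one added ear. Any two edges of $K_{3,3}$ lie on a 6-cycle. That cycle bounds a face when its three chords are drawn through a cross-cap, and the ear can be drawn in this face. So Example 3 applies.

### A.2 Proof of Proposition 4.1

For $d\ne0$, let $F(d)$ be the smallest face of $B$ containing $d/\gamma(d)$. We first establish the following property in both cases.

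> **(E)** Let $d\ne0$ be rational, $\mathcal D_0\subseteq\mathcal D\cap d^\perp$ and $W=\mathcal D_0^\perp$. Let $z=\sum\lambda_aa$, where the sum is over $a\in\mathcal D$ with $a^\top d>0$ and $\lambda_a\in\mathbb Z_+$. Then some maximizer of $z$ over $B\cap W$ lies in $F(d)$.

We may replace $d$ by a positive multiple, and so assume that it is integral. For a positive integer $K$, Proposition 2.1(iii) provides a market with

$$L(p)=\sum_{a\in\mathcal D}(a^\top(p-d))_++K\sum_{a^\top d>0}\lambda_a(a^\top(d-p))_++K^2\sum_{a\in\mathcal D_0}|a^\top p|.$$

Its unique equilibrium is $d$. Moreover,

$$L'(0;v)=\rho(v)-Kz^\top v+K^2\sum_{a\in\mathcal D_0}|a^\top v|,$$

where $\rho$ is continuous and independent of $K$.

*Case (i).* A minimizer $v_K$ of $L'(0;\cdot)$ over $B$ satisfies $\gamma(d-\varepsilon v_K)=\gamma(d)-\varepsilon$. Thus $d/\gamma(d)$ is a proper convex combination of $v_K$ and a point of $B$, and $v_K\in F(d)$. Any limit point of $v_K$ as $K\to\infty$ lies in $W$ and maximizes $z$ over $B\cap W$.

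*Case (ii).* In these markets every integer $d$ must be reachable from $0$, so $0$ is interior to $B$. Write $d/\gamma(d)$ as a rational convex combination of steps, and scale $d$ to clear the denominators. Then $\mu_S(0)=\gamma(d)$. The steps of a shortest run have average $d/\gamma(d)$, so they all lie in $F(d)$.

For large $K$, a local step from an integer point of $W$ to a point outside $W$ increases $L$. Thus the run stays in $W$, and $d/\gamma(d)\in\operatorname{conv}(S\cap W)$. As this holds for all rational $d\in W\setminus\{0\}$,

$$B\cap W=\operatorname{conv}(S\cap W).\tag{1}$$

For large $K$, the first step maximizes the integer $z^\top s$ over $S\cap W$. Together with (1), this gives (E). If $W=\mathbb Rc$ with $c$ elementary, locality gives $S\cap W\subseteq\{0,\pm c\}$, so (1) yields $\gamma(c)=1$.

It remains to derive compatibility from (E). Let a flat meet $\operatorname{aff}F$ in the single point $x$, and put $\mathcal D_x=\mathcal D\cap x^\perp$. Then $\mathcal D_x^\perp$ also meets $\operatorname{aff}F$ only in $x$. The conditions

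$$t\ge0,\qquad d\in tF,\qquad d+x\in(t+1)F$$

define a rational polyhedron of pairs $(d,t)$. It is nonempty: take $d=tf$ with $f$ in the relative interior of $F$ and $t$ large. Choose a rational pair with least $t$. If $t=0$, then $x\in F$.

Suppose that $t>0$. Put $\mathcal D_0=\{a\in\mathcal D_x\mid a^\top d=0\}$ and $\mathcal D_+=\{a\in\mathcal D_x\mid a^\top d>0\}$. These sets are unchanged when $d$ is replaced by $d+x$.

Choose a positive integer combination $z$ of $\mathcal D_+$ that is orthogonal to a difference of two vertices of $B\cap\mathcal D_0^\perp$ only if all of $\mathcal D_+$ is. By (E), there are maximizers $v\in F(d)$ and $v'\in F(d+x)$ of $z$ over $B\cap\mathcal D_0^\perp$. The choice of $z$ gives $v-v'\in\mathcal D_x^\perp$. Both points lie in $F$, so $x+v-v'\in\operatorname{aff}F\cap\mathcal D_x^\perp$, and therefore $v=v'$.

Since $v\in F(d)\cap F(d+x)$, the pair $(d-\varepsilon v,t-\varepsilon)$ lies in the polyhedron for small $\varepsilon>0$. This contradicts the choice of $t$. ∎

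### A.3 Proof of Lemma 4.3

Suppose that such a polytope $B$ exists. By Lemma 4.2(i), facet normals take values in $\{0,\pm1\}$ on cycles.

Let $w$ be a facet normal and $Z$ a cycle with $w(Z)=0$. Since the facet is bounded, it has an adjacent facet whose normal $w'$ satisfies $w'(Z)>0$.

**Claim 1.** Let $P$ be a cycle with $w(P)=1$ that meets $Z$ in a single path of positive length, traversed in the same direction. Then $w'(P)=1$.

*Proof of Claim 1.* The cycles $P$ and $Z$ span a flat. By Lemma 4.2(ii), the point $P+\tau Z$ with $w'=1$ lies in $B$. We have $\tau\ge0$ because $P\in B$. We have $\tau\le0$ because a common edge carries the flow $1+\tau$. □

It thus suffices to find $w$ and $Z$ such that $Z$ is a linear combination of such cycles $P$ with coefficient sum zero. This would give $w'(Z)=0$, a contradiction.

*The graph $K_{3,3}$.* The polytope $\{|x_e|\le1\}$ has integral vertices. They are cycles, since the graph is cubic and has no two disjoint cycles. So $B$ equals this polytope, and a facet normal $w$ is the flow on an edge, say from $t$ to $s$.

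Label the remaining 4-cycle $Z=1234$, with $s$ adjacent to $1,3$ and $t$ adjacent to $2,4$. Let $P_{ij}$ follow $Z$ from $i$ to $j$ and return through $t,s$. Then $w(P_{ij})=1$ and

$$Z=P_{14}+P_{32}-P_{12}-P_{34}.\tag{2}$$

*The graph $K_5$.* Take any facet normal $w$. First suppose that it is nonzero on two edge-disjoint triangles. Label the vertices so that $w(v12)=w(v34)=1$. The cycles $v1234$ and $v3412$ force $w(v23)=w(v41)=-1$. Hence $Z=1234$ has $w(Z)=0$. Define $P_{ij}$ as before, but returning through $v$. The four cycles in (2) have $w=1$, and (2) holds again.

Otherwise, any two triangles on which $w\ne0$ share an edge. Fix one such triangle $T$. For each of the two vertices outside $T$, the triangle $T$ is a sum of three triangles through that vertex, and $w$ is nonzero on at least one of them. Triangles so obtained from different outside vertices share an edge only if they contain the same edge of $T$. Triangles through both outside vertices share no edge with $T$. It follows that $w$ agrees on all triangles with the flow on a single edge, say from $t$ to $s$.

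Let $Z=123$ be the triangle avoiding $s$ and $t$, and let $P_{ij}$ follow $Z$ from $i$ to $j$ and return through $t,s$. With indices modulo 3,

$$Z=\sum_iP_{i,i+2}-\sum_iP_{i,i+1}.$$

This completes the proof. ∎

### A.4 Structure of Compatible Norms for $K_{3,3}$

View circulations of $K_{3,3}$ as $3\times3$ matrices with zero row and column sums. Put $\alpha_i=e_{i+1}-e_{i+2}$, with indices modulo 3. The 4-cycles are, up to sign, $q_{ij}=\alpha_i\alpha_j^\top$. The 6-cycles are $q_{ij}-q_{kl}$ with $i\ne k$ and $j\ne l$.

We record a functional $w$ by the matrix $m=(w(q_{ij}))$. It has zero row and column sums, so

$$m_{12}-m_{21}=m_{23}-m_{32}=m_{31}-m_{13}.\tag{3}$$

The edge functionals have the matrices $\pm\alpha_i\alpha_j^\top$.

Let $B=-B$ be compatible. Let $U$ be the set of nonzero functionals with $|w(c)|\in\{0,\gamma(c)\}$ for all cycles $c$. By Lemma 4.2(i), $U$ contains the facet normals, and hence it spans the four-dimensional dual space.

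**Lemma A.1.** *After relabeling and scaling, $\gamma(q_{ii})=2$ for all $i$, and $\gamma(q_{ij})=1$ for $i\ne j$. Each member of $U$ is nonzero on at most one of $q_{11},q_{22},q_{33}$.*

*Proof.* Consider the three cycles of a theta subgraph, oriented to sum to zero. The restrictions of $U$ to their plane include two independent functionals. A nonzero restriction that vanishes on one cycle forces the other two to have equal norm. A restriction that vanishes on none forces one norm to be the sum of the other two, and it is unique up to sign.

So the three norms are $(t,t,t)$ or $(t,t,2t)$. The values of a member of $U$ on them are, up to order, a multiple of $(1,-1,0)$ or of $(2,-1,-1)$. This applies to each row and column of $m\in U$. It also applies to the theta formed by $q_{ij}$ and $q_{kl}$. Thus two nonzero entries in different rows and columns have ratio $\pm1$, $2$ or $\frac12$.

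**Claim 1.** Up to scaling, transposition, and permutations of rows and columns, each $m\in U$ is one of

$$E=\begin{pmatrix}0&0&0\\0&1&-1\\0&-1&1\end{pmatrix},\quad H=\begin{pmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{pmatrix},\quad V=\begin{pmatrix}2&-1&-1\\-2&1&1\\0&0&0\end{pmatrix},\quad Q=\begin{pmatrix}2&-1&-1\\-1&0&1\\-1&1&0\end{pmatrix}.$$

*Proof of Claim 1.* If every row and column contains a zero, we get $E$ or $H$. Otherwise assume that the first row is $(2,-1,-1)$. The ratio condition gives $m_{kl}\in\{0,1,-2\}$ for $k,l\ge2$. Since $m_{2l}+m_{3l}=1$, each of the last two columns has one $0$ and one $1$ below its first entry. This gives $V$ or $Q$. □

We treat four cases, in each of which $B$ is rescaled so that the displayed matrix itself belongs to $U$.

*Case 1: $Q\in U$.* Then $\gamma(q_{ij})=1$ for $i\ne j$, and $q_{11}$, $q_{11}-q_{22}$ and $q_{11}-q_{33}$ have norm 2. So every $m\in U$ has an even diagonal and off-diagonal entries in $\{0,\pm1\}$. The row and column sums force the six off-diagonal entries to have the same parity. As $m\ne0$, they are all $\pm1$.

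By (3), either $m=\pm H$ or $m$ is symmetric. The ratio condition excludes six equal off-diagonal entries. Hence a symmetric $m$ is $\pm Q_i$, where $Q_i$ arises from $Q$ by exchanging the indices $1$ and $i$. Since $U$ spans, it equals $\{\pm H,\pm Q_1,\pm Q_2,\pm Q_3\}$, and the lemma follows.

*Case 2: $V\in U$.* Here $q_{11}$, $q_{21}$ and $q_{12}-q_{23}$ have norm 2, while $q_{12},q_{13},q_{22},q_{23}$ have norm 1. By parity, every $m\in U$ has $m_{12},m_{13},m_{22},m_{23}\in\{\pm1\}$. Some $m\in U$ has $m_{31}\ne0$. This matrix has no zero row or column, and it has entries of absolute values 1 and 2. So it has the form $Q$, and Case 1 applies.

*Case 3: $H\in U$, and no member has the form $V$ or $Q$.* Now $\gamma(q_{ij})=1$ for $i\ne j$, and $\gamma(q_{12}-q_{21})=2$. By (3), each $m\in U$ is $\pm H$ or symmetric. Put $E_i=\alpha_i\alpha_i^\top$. A symmetric member is $\sum\beta_iE_i$ with $\beta_i\in\{0,\pm1\}$. It has the form $E$ or $H$, so it is $\pm E_i$ or $E_i-E_j$.

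If, say, $E_2-E_3\in U$, then $\gamma(q_{22}-q_{33})=2$. This forces $\beta_2\equiv\beta_3\pmod2$ for all symmetric members. Only $\pm H$, $\pm E_1$ and $\pm(E_2-E_3)$ remain, and they do not span.

Therefore $U=\{\pm H,\pm E_1,\pm E_2,\pm E_3\}$, and $B$ is the parallelepiped with these facet normals. The edge functional $\alpha_1\alpha_2^\top=\frac12(H+E_3-E_1-E_2)$ is nonzero on all four generators of $B$. This contradicts Lemma 4.2(iii).

*Case 4: all members have the form $E$.* The three norms on each theta are then equal, so $\gamma=1$ on all cycles. Hence $B=\{x\mid|x_e|\le1\ (e\in E_0)\}$, where $E_0$ is the set of edges that define facets.

Suppose that $E_0$ contains a perfect matching. Label it $ts,12,34$, with $w$, $Z$ and $P_{ij}$ as in Section A.3. An adjacent facet normal $w'$ with $w'(Z)>0$ is the flow on an edge of $Z$. If this edge is not $12$, Lemma 4.2(ii) gives $P_{12}+Z\in B$, which has flow 2 on $12$. If it is $12$, we get $P_{34}+Z\in B$, which has flow 2 on $34$. Both are impossible.

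By König's theorem, two vertices cover $E_0$. As $B$ is bounded, every cycle meets $E_0$, so the two vertices are on the same side. Say they correspond to the first two rows of the circulation matrix. Then $B$ is a product of two centrally symmetric polygons, one for each row, and so it is a zonotope.

The first polygon has at least two generators, each nonzero in at least two of the three columns. Hence some $x_{1j}$ is nonzero on two of them. Also $x_{2j}$ is nonzero on a generator of the second polygon. The edge functional $x_{3j}=-x_{1j}-x_{2j}$ then contradicts Lemma 4.2(iii). ∎

### A.5 Proof of Theorem 1.3(ii)

Let the price space consist of the $3\times4$ matrices with zero row and column sums. It has dimension six. Let

$$\mathcal D=\{\pm x_{ij}\}\cup\{\pm(x_{i1}+x_{i2})\mid i=1,2,3\}.$$

This is the circulation type of the graph obtained from $K_{3,4}$ by splitting each vertex of degree four into two adjacent vertices, one joined to columns $1,2$ and the other to columns $3,4$. In particular, it is unimodular.

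Suppose that $B$ is the unit ball of a geodesic norm, and hence compatible. Setting one column to zero and keeping only the functionals $x_{ij}$ gives $K_{3,3}$. By Lemma 4.2(iv), Lemma A.1 applies to each triple of columns.

For a pair $jk$ of columns, exactly one of the three cycles $\alpha_i(e_j-e_k)^\top$ therefore has twice the norm of the other two. Call its index $\kappa(jk)$, and call the cycle $g_{jk}$. The three pairs in a triple have different indices. So $\kappa$ is a proper 3-edge-coloring of $K_4$, and disjoint pairs have the same color.

**Claim 1.** The six cycles $g_{jk}$, $j<k$, form a basis.

*Proof of Claim 1.* Suppose $\sum_{j<k}\lambda_{jk}g_{jk}=0$, and put $\lambda_{kj}=-\lambda_{jk}$. Column $j$ reads $\sum_{k\ne j}\lambda_{jk}\alpha_{\kappa(jk)}=0$. Thus $\lambda_{jk}=\lambda_j$ is independent of $k$. Then $\lambda_j=-\lambda_k$ for all $j\ne k$, so all coefficients vanish. □

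**Claim 2.** Each facet normal $w$ is nonzero on exactly one of these cycles.

*Proof of Claim 2.* By Claim 1, some $w(g_{jk})$ is nonzero. Let $l,h$ be the other two columns. By Lemma 4.2(i), the restriction of $w$ to the triple $jkl$ belongs to the corresponding set $U$. Lemma A.1 gives $w(g_{jl})=w(g_{kl})=0$, and the same holds for $h$.

Put $\alpha=\alpha_{\kappa(jk)}$. The cycles $\alpha(e_j-e_l)^\top$ and $\alpha(e_l-e_k)^\top$ sum to $g_{jk}$, and each has half its norm. So $w$ takes the value $w(g_{jk})/2$ on both. The same is true with $h$ in place of $l$. Subtracting gives $w(\alpha(e_l-e_h)^\top)=0$, that is, $w(g_{lh})=0$. □

By the two claims, $B$ is a parallelepiped whose generators are multiples of the $g_{jk}$. The pairs $13,24$ have one color, and the pairs $14,23$ have another. Let $i$ be the third color. The vectors $\alpha$ of the first two colors are both nonzero in row $i$. Hence $x_{i1}+x_{i2}$ is nonzero on all four of $g_{13},g_{24},g_{14},g_{23}$. This contradicts Lemma 4.2(iii). ∎
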